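# Low-Sensitivity Triangle Counts Need Nearly Quadratic Error under Pure Edge Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

For triangle counting on $n$ users, moving from centralized to interactive local edge differential privacy multiplies the optimal error by $\sqrt n$. A trusted curator, however, need not release the raw count. It can first discount the edges that lie in many triangles, which lowers the sensitivity and the error to a constant. We ask whether the local model can do the same.

Call a statistic a *$\Delta$-clipped triangle count* if it has global sensitivity at most $\Delta$ and equals the number of triangles whenever no two triangles share an edge. We prove that, for fixed $\epsilon$ and $\Delta=n^{o(1)}$, **every** such statistic requires worst-case error $n^{2-o(1)}$ under pure $\epsilon$-edge local differential privacy, with any number of rounds. Its centralized error is $n^{o(1)}$, and the raw count has local error $O(n^{3/2})$.

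We also tie the optimal error to the Ruzsa–Szemerédi number $\mathrm{RS}(n)$, the largest number of triangles in an $n$-node graph whose triangles are edge-disjoint. Our lower bound is $\mathrm{RS}(n)/(\Delta\log n)^{O(1)}$. Conversely, one round of randomized response with exponential-time post-processing estimates one $1$-clipped count, the distance to triangle-freeness, with error $\mathrm{RS}(n)\,e^{O(\log^{1/4}n)}$.

## 1 Introduction

In local differential privacy (LDP) for graphs, each user knows her own neighbor list and publishes only randomized messages. Imola, Murakami and Chaudhuri [1] asked how much accuracy this costs compared with a trusted curator. They proved a lower bound for general graph statistics in the one-round model. For stars and triangles, it shows that the error is at least about $\sqrt n$ times the global sensitivity.

Later work confirmed this factor for raw subgraph counts under arbitrary interaction [2, 3]. In particular, the triangle count has sensitivity $n-2$ and optimal local error $\Theta(n^{3/2})$.

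The sensitivity is large because a single edge can lie in many triangles. The standard centralized remedy is a Lipschitz extension [4, 5, 6], which keeps the count on graphs without such edges and limits the influence of each edge elsewhere. The maximum number of edge-disjoint triangles is one example, and a curator can release it with error $O(1/\epsilon)$. If the factor $\sqrt n$ were the general price of locality, a well-chosen extension would have local error near $\sqrt n$.

We show that no such extension exists. Lowering the sensitivity in this way *raises* the local error from $n^{3/2}$ to $n^{2-o(1)}$, which is nearly the whole range of the statistic.

The main difficulty is that the extension is arbitrary. We know its value only near graphs with edge-disjoint triangles. Our hard instances must therefore hide how many triangles sit on one edge. The two endpoints of that edge jointly know this number, and they may interact without limit.

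**Our contributions.** Throughout, $\epsilon>0$ is fixed and error means worst-case root mean squared error.

- We prove that every $\Delta$-clipped triangle count requires error $\min\{nd,\mathrm{RS}(n)\}/(\Delta\log n)^{O(1)}$ on graphs of maximum degree $d$, provided that $d$ exceeds a fixed polynomial in $\Delta\log n$. This holds under pure privacy with any number of rounds. The resulting $n^{2-o(1)}$ bound for $\Delta=n^{o(1)}$ and unrestricted degree extends to cliques of any fixed size at least three.
- We give a one-round, exponential-time algorithm for the distance to triangle-freeness. Its error is $\mathrm{RS}(n)e^{O(\log^{1/4}n)}$, and it is $O(\mathrm{RS}(n)\sqrt{\log n})$ for infinitely many $n$. Up to lower-order factors, finding the optimal local error is therefore the Ruzsa–Szemerédi problem.
- For three standard $1$-clipped counts, we sharpen the lower bound to $\Omega(\mathrm{RS}(n)/\log^3 n)$ and extend it to $(\epsilon,\delta)$-privacy with $\delta\le n^{-3}$.

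## 2 Related Work

**Graph DP.** Edge LDP is due to Qin et al. [7]. Imola et al. [1] introduced relationship DP and a lower-bound method based on independent cubes. For triangles, Eden et al. [2] proved that the error is $\Omega(n^2)$ in one round and $\Omega(n^{3/2})$ with interaction. Chen and Peng [3] matched the second bound in two rounds. They also determined the interactive error of every fixed subgraph count under a degree bound, up to logarithmic factors. These results concern raw counts, and the interactive lower bounds exceed the sensitivity by a factor of order $\sqrt n$.

**Two-party DP.** McGregor et al. [8] proved the first lower bounds for two-party DP. Chen, Ghazi, Kumar and Manurangsi [9] used blocks of parities to build a sensitivity-one function of $N$ bits with two-party error $\Omega(N/\log N)$. Writing its inputs on the edges of a graph already gives an artificial, label-dependent function with a nearly quadratic gap. Our main theorem shows that such a gap is forced on every clipped triangle count. Theorem 4 adapts their parity idea. They also use moment matching for LDP lower bounds.

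**Techniques.** Ruzsa–Szemerédi graphs [10, 11] are a classical source of hard instances in property testing [12]. Our analysis of interactive protocols draws on three earlier ideas:

- conditioning on random coordinates to remove correlations [13];
- splitting rectangles into nearly structured pieces [14];
- summing a one-sided inequality over the rectangles of a protocol [15].

Our interpolation nodes follow Špalek [16]. Our algorithm combines randomized response for many linear queries [17] with an approximate form of the container method [18, 19], which we prove directly. Lemma 2 follows the sampling argument of Fox and Zhao [20, Section 3].

## 3 Preliminaries

### 3.1 Graphs and Local Differential Privacy

Let $\mathcal G$ be the set of graphs on users $v_1,\dots,v_n$, where $n\ge3$. We identify a graph with its edge set and write $\mathbf a_i$ for the neighbor list of $v_i$.

A *protocol* has any finite number of steps. In each step, a user chosen from the public history publishes a message. The message depends on the history, her neighbor list and her private coins. Different users have independent coins.

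The transcript $\pi$ consists of the public coins, the messages and the final estimate. Grouping the message probabilities by sender shows that the probability of $\pi$ on input $G$ has the form
$$P_G(\pi)=\phi_0(\pi)\prod_{i=1}^n\phi_i(\pi,\mathbf a_i).\tag{1}$$
For continuous messages, read probabilities as densities and sums as integrals.

**Definition 1 (Relationship DP).** A protocol provides *$(\epsilon,\delta)$-relationship DP* if $P_G(S)\le e^\epsilon P_{G'}(S)+\delta$ for all sets $S$ of transcripts and all $G,G'$ that differ in one edge. We omit $\delta$ in the pure case $\delta=0$.

In *$\epsilon$-edge LDP*, each user's messages together satisfy $\epsilon$-DP with respect to one bit of her own list. This implies $2\epsilon$-relationship DP [1], so our lower bounds apply to both notions.

### 3.2 Global Sensitivity and Clipped Counts

The global sensitivity $GS_f$ of $f:\mathcal G\to\mathbb R$ is the largest change in $f$ caused by one edge. Let $f_\triangle$ be the number of triangles. A graph is *diamond-free* if each edge lies in at most one triangle.

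**Definition 2 (Clipped triangle count).** Let $\Delta\ge1$. A function $f:\mathcal G\to\mathbb R$ is a *$\Delta$-clipped triangle count* if $GS_f\le\Delta$ and $f(G)=f_\triangle(G)$ for every diamond-free $G$.

The standard examples are the following.

- $f_{\rm del}(G)$ is the least number of edges whose deletion makes $G$ triangle-free. It is $1$-clipped.
- $f_{\rm pack}(G)$ is the largest number of edge-disjoint triangles. It is $1$-clipped.
- $f^{\Delta}_{\rm LP}(G)$ is the largest total weight of the triangles when each has weight in $[0,1]$ and each edge carries weight at most $\Delta$. This is the edge version of the linear program in [4]. It is $\Delta$-clipped and computable in polynomial time.

The Laplace mechanism releases any $\Delta$-clipped count with error $O(\Delta/\epsilon)$ in the centralized model. Conversely, small centralized error forces small sensitivity.

**Proposition 1.** *If an $\epsilon$-edge centralized DP algorithm $\mathcal M$ estimates $f$ with root mean squared error at most $\alpha$ on every graph, then $GS_f\le(1+e^{\epsilon/2})\alpha$.*

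*Proof.* For neighboring $G,G'$,
$$|f(G)-f(G')|\le\|\mathcal M(G)-f(G)\|_2+\|\mathcal M(G)-f(G')\|_2\le\alpha+e^{\epsilon/2}\alpha.\qquad\square$$

### 3.3 Utility Metric and the Ruzsa–Szemerédi Number

We measure error by the square root of the expected $l_2$ loss:
$$\mathrm{Err}_\epsilon(f,d)=\inf\ \max_{G:\ d_{max}(G)\le d}\ \big(\mathbb E[(\hat f(G)-f(G))^2]\big)^{1/2}.$$
The infimum is over protocols providing $\epsilon$-relationship DP, and $d_{max}$ is the maximum degree. The case $d=n$ places no restriction on $G$.

Let $\mathrm{RS}(n)$ be the largest number of triangles in a diamond-free graph on $n$ nodes. It is known [10, 11, 21] that
$$n^2e^{-O(\sqrt{\log n})}\le \mathrm{RS}(n)\le n^2\,2^{-\Omega(\log^*n)}.\tag{2}$$

## 4 Algorithms and Lower Bounds

Section 4.1 gives the upper bound, and Section 4.2 gives the lower bounds. Hidden constants may depend on $\epsilon$. All proofs are in Appendix A.

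### 4.1 A One-Round Algorithm for the Distance to Triangle-Freeness

**Algorithm.** We have $f_{\rm del}(G)=\min_F|G\setminus F|$, where $F$ ranges over triangle-free graphs. Randomized response estimates each $|G\setminus F|$ well, but there are too many graphs $F$ for a union bound. We replace them by a smaller family.

**Proposition 2.** *For every integer $\lambda\ge2$, there is a family $\mathcal C_\lambda\subseteq\mathcal G$ such that:*

1. *$\log|\mathcal C_\lambda|=O(n^2/\lambda^2)$;*
2. *every $H\in\mathcal C_\lambda$ has at most $\lambda^8n^2$ triangles;*
3. *for every triangle-free $F$, some $H\in\mathcal C_\lambda$ has $|F\setminus H|\le4n^2/\lambda$.*

Let $\lambda$ be the least power of two that is at least $n^2/\mathrm{RS}(n)$.

> **Algorithm 1: $\mathsf{LocalRR}_{\rm del}$**
> 1. Each $v_i$ publishes her bits $a_{i,j}$ for $j<i$, each flipped independently with probability $p_0=1/(e^\epsilon+1)$.
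> 2. For each pair $e$ with published bit $b_e$, the collector sets $\hat a_e=(b_e-p_0)/(1-2p_0)$.
> 3. The collector outputs $\min_{H\in\mathcal C_\lambda}\sum_{e\notin H}\hat a_e$.

**Theoretical properties.**

**Theorem 1.** *$\mathsf{LocalRR}_{\rm del}$ provides $\epsilon$-edge LDP and $\epsilon$-relationship DP. On every graph, its root mean squared error for $f_{\rm del}$ is at most*
$$\mathrm{RS}(n)\exp\Big(O\big(\sqrt{\log(n^2/\mathrm{RS}(n))}\big)\Big)\le \mathrm{RS}(n)\,e^{O(\log^{1/4}n)}.$$
*For infinitely many $n$, the error is $O(\mathrm{RS}(n)\sqrt{\log n})$.*

**Time complexity.** Each user runs in linear time. The collector uses exhaustive search and needs exponential time.

### 4.2 Lower Bounds

Our main result is that neither interaction nor a different choice of clipping can do much better.

**Theorem 2 (Main theorem).** *There is an absolute constant $C$, and for each $\epsilon>0$ a constant $C_\epsilon$, such that the following holds. If $f$ is a $\Delta$-clipped triangle count and $C_\epsilon(\Delta\log n)^C\le d\le n$, then*
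$$\mathrm{Err}_\epsilon(f,d)\ \ge\ \frac{\min\{nd,\ \mathrm{RS}(n)\}}{C_\epsilon(\Delta\log n)^{C}}.$$
*In particular, $\mathrm{Err}_\epsilon(f,n)\ge n^{2-o(1)}$ when $\Delta=n^{o(1)}$.*

We always have $|f(G)|\le\Delta|G|\le\Delta nd/2$. So for $d\le\mathrm{RS}(n)/n$ in the range of the theorem, the constant estimate $0$ is optimal up to a factor $(\Delta\log n)^{O(1)}$.

By Proposition 1, the theorem covers every statistic that counts correctly on diamond-free graphs and has centralized error $n^{o(1)}$. It does not cover projection to a small maximum degree, which changes the count on diamond-free graphs of large degree. The proof gives $C=1600$, so the theorem is an asymptotic statement.

**Idea of the proof.** We pack many small gadgets into a Ruzsa–Szemerédi graph. Each gadget is an edge $vv'$ whose endpoints have sparse random neighborhoods, and its triangles correspond to the common neighbors.

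In one distribution almost all gadgets have no triangle, and in the other almost all have exactly one. A few exceptional gadgets have many triangles, chosen so that the first $O(\log n)$ moments of the two distributions agree. Deleting $vv'$ destroys all triangles of an exceptional gadget, so every clipped count separates the two distributions.

It remains to show that a private protocol sees almost nothing beyond these moments. We state this in two-party form.

**Definition 3 (Smooth partition).** A positive function on $[L]^s$ is *$\Lambda$-smooth* if changing one coordinate changes it by a factor of at most $\Lambda$. A *$\Lambda$-smooth partition* is a family of pairs $(q_\pi,r_\pi)$ of $\Lambda$-smooth functions with $\sum_\pi q_\pi(x)r_\pi(y)=1$ for all $x,y$.

The *$c$-planted distribution* on pairs $(x,y)$ is defined as follows. Draw $x,y\in[L]^s$ uniformly and independently, then set $y_j=x_j$ on a uniformly random set of $c$ coordinates. Let $P_c(\pi)$ be the mean of $q_\pi(x)r_\pi(y)$ under this distribution, and let $\nabla P_c=P_{c+1}-P_c$.

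**Theorem 3.** *For each $\Lambda\ge2$, there is a constant $C_\Lambda$ such that the following holds. Let $k\ge2$ be even, let $w\ge C_\Lambda k^6$ be an integer, and let $s=w^{33}$. For every $L$, every $\Lambda$-smooth partition on $[L]^s$, and every $0\le c\le s/2$,*
$$\sum_\pi|\nabla^kP_c(\pi)|\le w^{-k/4}.$$

Thus, for small $c$, the transcript distribution is very close to a polynomial in $c$ of degree less than $k$. The bound does not depend on $L$, which lets us make accidental common neighbors rare.

**Consequences.** Theorems 1 and 2 together give the following.

**Corollary 1.** *Let $1\le\Delta\le(\log n)^{O(1)}$, and let $E^*(n)$ be the infimum of $\mathrm{Err}_\epsilon(f,n)$ over all $\Delta$-clipped triangle counts $f$. Then*
$$\mathrm{RS}(n)/(\log n)^{O(1)}\le E^*(n)\le \mathrm{RS}(n)\,e^{O(\log^{1/4}n)}.$$
*For infinitely many $n$, $E^*(n)$ and $\mathrm{RS}(n)$ agree up to a polylogarithmic factor.*

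For example, a protocol with error $n^2/(\log n)^{\omega(1)}$ for any such count would prove $\mathrm{RS}(n)\le n^2/(\log n)^{\omega(1)}$, far below the upper bound in (2).

**Corollary 2.** *Fix $\kappa\ge3$. Suppose that $GS_f\le n^{o(1)}$ and that $f$ equals the number of $\kappa$-cliques whenever these are pairwise edge-disjoint. Then $\mathrm{Err}_\epsilon(f,n)\ge n^{2-o(1)}$.*

For the standard examples we know $f$ on all graphs, and a simpler gadget gives more.

**Theorem 4.** *Let $f\in\{f_{\rm del},f_{\rm pack},f^1_{\rm LP}\}$, let $\delta\le n^{-3}$, and let $C_\epsilon\log n\le d\le n$ for a sufficiently large $C_\epsilon$. Every protocol providing $(\epsilon,\delta)$-relationship DP has root mean squared error $\Omega(\min\{nd,\mathrm{RS}(n)\}/\log^3n)$ on some graph of maximum degree at most $d$.*

| Statistic | Centralized upper bound | Local lower bound (any rounds) | Local upper bound |
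|---|---|---|---|
| $f_\triangle$ | $O(n)$ | $\Omega(n^{3/2})$ [2] | $O(n^{3/2})$ [3] |
| Any $n^{o(1)}$-clipped count | $n^{o(1)}$ | $n^{2-o(1)}$ | $n^{2+o(1)}$ (output $0$) |
| $f_{\rm del}$ | $O(1)$ | $\Omega(\mathrm{RS}(n)/\log^3n)$ | $\mathrm{RS}(n)e^{O(\log^{1/4}n)}$ |

*Table 1: Worst-case root mean squared error under pure privacy, for fixed $\epsilon<1$ and unrestricted degree.*

## 5 Conclusions

Under pure privacy with fixed $\epsilon$, a statistic that counts triangles correctly on diamond-free graphs cannot have both centralized error $n^{o(1)}$ and local error $n^{2-\Omega(1)}$. For polylogarithmic sensitivity, the best local error is the Ruzsa–Szemerédi number up to lower-order factors, and one round attains it.

Three questions remain open. We do not know whether Theorem 2 holds for inverse-polynomial $\delta$. We have not removed the factor $e^{O(\log^{1/4}n)}$ for all $n$. We also have not determined the error when $\Delta$ is a fixed power of $n$.

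## A Proof of Statements in Section 4

### A.1 Packing Gadgets

Take a diamond-free graph that is the union of its triangles, and replace each node by $\ell$ copies. Each triangle becomes a copy of $K_{\ell,\ell,\ell}$, which we call a *slot*. Slots are edge-disjoint. Every triangle of the new graph projects to a triangle of the old one, so it lies in a single slot.

A random $3$-coloring shows that some tripartite diamond-free graph on $\ell$ nodes has at least $\frac29\mathrm{RS}(\ell)$ triangles. Placing it in every slot gives
$$\mathrm{RS}(n'\ell)\ge\tfrac29\,\mathrm{RS}(n')\,\mathrm{RS}(\ell).\tag{3}$$

For $3\le n'\le n$, a random set of $n'$ out of $n$ nodes contains a given triangle with probability at least $\frac29(n'/n)^3$. Hence $\mathrm{RS}(n')\ge\frac29(n'/n)^3\mathrm{RS}(n)$.

**Lemma 1.** *If $12\ell\le d\le n$, there is a graph on $n$ nodes of maximum degree at most $d$ that consists of $M=\Omega(\min\{nd,\mathrm{RS}(n)\}/\ell^3)$ slots as above.*

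*Proof.* Let $n'=\lfloor n/(4\ell)\rfloor$, $D=\lfloor d/(2\ell)\rfloor$ and $M=\min\{\mathrm{RS}(n'),n'D\}$. This $M$ is as large as claimed. Take a diamond-free union of $M$ triangles on $n'$ nodes.

Split each node that lies in $t$ triangles into $\lceil t/D\rceil$ nodes, each keeping at most $D$ of those triangles. This creates no new triangle, and it leaves at most $n'+3M/D\le4n'$ nodes of degree at most $2D$. Now replace each node by $\ell$ copies and add isolated nodes. $\square$

### A.2 Proof of Proposition 2

For graphs $X,Y$ and a pair $e=\{a,b\}$, let $N_{X,Y}(e)=(XY+YX)_{a,b}$, where we multiply adjacency matrices. Put
$$T(X,Y,Z)=\sum_{e\in Z}N_{X,Y}(e)=\operatorname{tr}(XYZ).$$
This is symmetric in $X,Y,Z$.

Let $\rho=\lambda^{-3}$ and $N=\binom n2$. For an integer $t\ge1$, define a random graph $\Gamma_t(X,Y)$ as follows. Sample the edges of $X$ and of $Y$ at rate $\rho$, with all coins independent even if $X=Y$. Call the samples $X',Y'$, and keep the pairs $e$ with $N_{X',Y'}(e)<t$.

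The variable $B=N_{X',Y'}(e)$ is binomial with parameters $N_{X,Y}(e)$ and $\rho^2$. Therefore
$$\Pr[B\ge t]\le\frac{\rho^2N_{X,Y}(e)}t,\qquad \Pr[B<t]\le t\,\mathbb E\frac1{B+1}\le\frac{t}{\rho^2(N_{X,Y}(e)+1)}.$$
For $Z=\Gamma_t(X,Y)$ and any graph $F$, summing over pairs gives
$$\mathbb E|F\setminus Z|\le\rho^2T(X,Y,F)/t,\qquad \mathbb E\,T(X,Y,Z)\le tN/\rho^2.\tag{4}$$

Given a triangle-free $F$, define
$$Z_1=\Gamma_1(F,F),\qquad Z_2=\Gamma_\lambda(F,Z_1),\qquad Z_3=\Gamma_{\lambda^2}(Z_1,Z_2).$$
Applying (4) three times gives:

- $F\subseteq Z_1$ and $\mathbb E\,T(F,F,Z_1)\le N/\rho^2$;
- $\mathbb E|F\setminus Z_2|\le N/\lambda$ and $\mathbb E\,T(F,Z_1,Z_2)\le\lambda N/\rho^2$;
- $\mathbb E|F\setminus Z_3|\le N/\lambda$ and $\mathbb E\,T(Z_1,Z_2,Z_3)\le\lambda^8N$.

Let $H=Z_1\cap Z_2\cap Z_3$. By Markov's inequality, with positive probability we have $|F\setminus H|\le8N/\lambda$ and $6f_\triangle(H)\le4\lambda^8N$, and the six samples contain at most $24\rho N$ edges in total. Put one such $H$ in $\mathcal C_\lambda$ for each $F$.

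The six samples determine $H$ without reference to $F$. Together they form a subset of size at most $24\rho N$ of a set of size $6N$. Hence $\log|\mathcal C_\lambda|\le24\rho N\log\frac{e}{4\rho}=O(n^2/\lambda^2)$. $\square$

### A.3 Proof of Theorem 1

**Lemma 2.** *If $t_0\le n/24$ is a power of two, every $H\in\mathcal G$ satisfies*
$$f_{\rm del}(H)\le\frac{3f_\triangle(H)}{t_0}+O(\Sigma),\qquad\text{where }\ \Sigma=\sum_{t=1,2,4,\dots,t_0}t^2\,\mathrm{RS}\big(\lfloor n/(8t)\rfloor\big).$$

*Proof.* First delete the at most $3f_\triangle(H)/t_0$ edges that lie in more than $t_0$ triangles. Then process $t=t_0,t_0/2,\dots,1$. At stage $t$, suppose that there are $T$ triangles and each edge lies in at most $t$ of them.

Sample $n'=\lfloor n/(8t)\rfloor$ nodes. A given triangle is sampled with probability $\Omega(t^{-3})$. Given this, with probability at least $5/8$ we sample none of the at most $3t$ other nodes that form a triangle with one of its edges. The triangles for which both events occur form a diamond-free graph. Thus $T=O(t^3\mathrm{RS}(n'))$.

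Delete the at most $6T/t$ edges that lie in more than $t/2$ triangles, and move to the next stage. No triangle remains after stage $t=1$. $\square$

We now prove the theorem. Privacy holds because each pair is reported once by randomized response. For accuracy, we may assume that $n$ is large.

Let $g(G)=\min_{H\in\mathcal C_\lambda}|G\setminus H|$. The $\hat a_e$ are independent, bounded and unbiased. By Hoeffding's inequality and a union bound, the output differs from $g(G)$ by $O(n\sqrt{\log(2|\mathcal C_\lambda|)})=O(n^2/\lambda)$ in root mean square.

Applying Proposition 2 to a largest triangle-free subgraph of $G$ gives $g(G)\le f_{\rm del}(G)+4n^2/\lambda$. In the other direction, $f_{\rm del}(G)\le|G\setminus H|+f_{\rm del}(H)$ for every $H$. Apply Lemma 2 with $t_0=\lambda^9$, which is $n^{o(1)}$ by (2). The total error is then $O(\mathrm{RS}(n)+\Sigma)$.

By (3) and (2), each term of $\Sigma$ is
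$$O\big(\mathrm{RS}(n)\,t^2/\mathrm{RS}(8t)\big)\le\mathrm{RS}(n)\,e^{O(\sqrt{\log\lambda})}.$$
There are $O(\log\lambda)$ terms, and $\log\lambda=O(\sqrt{\log n})$. This proves the first bound.

For the second bound, let $\chi(j)=\log_2(4^j/\mathrm{RS}(2^j))$ for $j\ge2$. By (2), $0\le\chi(j)\le A\sqrt j$ for some constant $A$. Thus $\chi(j)-2A\sqrt j$ tends to $-\infty$, and it reaches a new minimum infinitely often.

Take such a $j$ and let $n=2^j$. For $8t=2^i$ with $i=O(\sqrt j)$,
$$\frac{t^2\,\mathrm{RS}(n/(8t))}{\mathrm{RS}(n)}\le2^{\chi(j)-\chi(j-i)}\le2^{2A(\sqrt j-\sqrt{j-i})}=O(1).$$
Hence $\Sigma=O(\mathrm{RS}(n)\sqrt{\log n})$. $\square$

### A.4 Proof of Theorem 2 using Theorem 3

**The gadget.** Let $\ell=sL$. In a slot, choose a node $v$ in the first class and a node $v'$ in the second, and label the third class by $[s]\times[L]$. For $x,y\in[L]^s$, the gadget has the edge $vv'$ and, for each $j$, the edges from $v$ to $(j,x_j)$ and from $v'$ to $(j,y_j)$. It has $|\{j:x_j=y_j\}|$ triangles, and all of them contain $vv'$.

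**Lemma 3.** *Fix all other edges of the graph, and let $P_{x,y}$ be the transcript distribution of a protocol providing $\epsilon$-relationship DP. Let $\Lambda=4e^{6\epsilon}$. There is a $\Lambda$-smooth partition $(q_{\pi,\omega},r_{\pi,\omega})$ with $P_{x,y}(\pi)=\sum_\omega q_{\pi,\omega}(x)r_{\pi,\omega}(y)$.*

*Proof.* Fix a transcript $\pi$ of positive probability. By pure privacy, it has positive probability on every graph.

Node $(j,a)$ sees the two bits $b=\mathbf 1[x_j=a]$ and $b'=\mathbf 1[y_j=a]$. Its factor in (1) is a constant times $\alpha^b\beta^{b'}\gamma_{j,a}^{bb'}$ for some positive $\alpha,\beta,\gamma_{j,a}$. Write $\emptyset$ for an input with no edges to the third class. Then (1) gives
$$P_{x,y}(\pi)=P_{x,\emptyset}(\pi)\cdot\frac{P_{\emptyset,y}(\pi)}{P_{\emptyset,\emptyset}(\pi)}\cdot\prod_{j,a}\gamma_{j,a}^{\mathbf 1[x_j=a]\mathbf 1[y_j=a]}.$$

The first two factors are $e^{2\epsilon}$-smooth, since one coordinate controls two edges. Each $\gamma_{j,a}$ is the cross-ratio of the probabilities of $\pi$ under the four settings of $(b,b')$. It therefore lies in $[e^{-2\epsilon},e^{2\epsilon}]$.

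If $A,B$ have mean zero and $\mathbb E[AB]=\gamma-1$, then $\gamma^{bb'}=\mathbb E[(1+Ab)(1+Bb')]$. We choose them as follows.

- For $\gamma\le1$, take $A=-B=\pm\sqrt{1-\gamma}$ with a uniform sign.
- For $\gamma>1$, let $A=B$ be the mean-zero variable with values $-\frac12$ and $2(\gamma-1)$.

In both cases, $1+A$ and $1+B$ lie in $[\frac12e^{-2\epsilon},2e^{2\epsilon}]$.

Make this substitution independently for each $(j,a)$, and let $\omega$ be the joint outcome. Each $\omega$ contributes a $\Lambda$-smooth function of $x$ times a $\Lambda$-smooth function of $y$. The sum over $(\pi,\omega)$ is $1$. $\square$

**Lemma 4.** *For integers $k,h\ge2$, there are distributions $\mu_0,\mu_1$ on $\{0,1,\dots,k^2h\}$ that have the same first $k-1$ moments and satisfy $\mu_b(\{b\})\ge1-4/h$.*

*Proof.* Lagrange interpolation at the points $i^2h$, for $0\le i<k$, gives $g(1)=\sum_i\beta_ig(i^2h)$ for every polynomial $g$ of degree less than $k$. Here
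$$\beta_i=\prod_{i'\ne i}\frac{1/h-i'^2}{i^2-i'^2}.$$
We have $\beta_0>0$, and for $i\ge1$,
$$|\beta_i|\le\frac{2\,((k-1)!)^2}{h\,i^2\,(k-1-i)!\,(k-1+i)!}\le\frac2{hi^2}.$$
Thus $\sum_{i\ge1}|\beta_i|\le4/h$.

Consider the signed measure with mass $1$ at $1$ and mass $-\beta_i$ at $i^2h$. It annihilates polynomials of degree less than $k$, including constants. So its positive and negative parts have the same mass, which is at least $1$. Normalize these parts to obtain $\mu_1$ and $\mu_0$, respectively. $\square$

**The two distributions.** Set
$$k=2\lceil\log_2(4n)\rceil,\quad h=\lceil320\Delta\rceil,\quad w=\lceil C_\Lambda\rceil(2k^2h)^4,\quad s=w^{33},\quad L=hs.$$
Then $\ell=sL=O(\Delta^{265}\log^{528}n)$. The assumption on $d$ lets us take $M\le n^2$ slots from Lemma 1.

For $b\in\{0,1\}$, define a random graph $G_b$ by filling the slots independently. In each slot, draw $c\sim\mu_b$ and place a gadget with $(x,y)$ drawn from the $c$-planted distribution.

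**The transcripts are close.** Fix all slots but one, and take the partition of Lemma 3. Newton's formula gives
$$P_c=\sum_{i<k}\binom ci\nabla^iP_0+\sum_{t=0}^{c-k}\binom{c-1-t}{k-1}\nabla^kP_t.$$
The first sum is a polynomial in $c$ of degree less than $k$, so it has the same mean under $\mu_0$ and $\mu_1$. For $c\le k^2h$, Theorem 3 bounds the $l_1$ norm of the second sum by $\binom ck w^{-k/4}\le2^{-k}$.

Summing out $\omega$ cannot increase the distance. So switching one slot from $\mu_0$ to $\mu_1$ changes the transcript distribution by at most $2^{-k}$ in total variation. Switching the slots one at a time shows that the transcripts on $G_0$ and $G_1$ are within $M2^{-k}\le1/16$.

**The values are far apart.** Call a gadget of $G_b$ *exceptional* if its number of triangles is not $b$. This has probability at most $4/h+s/L\le1/(64\Delta)$. With probability at least $7/8$, there are at most $M/(8\Delta)$ exceptional gadgets.

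On this event, delete the edge $vv'$ from each exceptional gadget. This changes $f$ by at most $M/8$. The resulting graph is diamond-free, so on it $f$ equals the number of triangles. That number is $0$ if $b=0$ and at least $7M/8$ if $b=1$. Hence
$$\Pr[f(G_0)\le M/8]\ge\tfrac78,\qquad\Pr[f(G_1)\ge3M/4]\ge\tfrac78.$$

Suppose that $|\hat f-f|\le M/4$ with probability at least $3/4$ on every graph of maximum degree at most $d$. Then the event $\hat f\ge7M/16$ has probability at most $3/8$ on $G_0$ and at least $5/8$ on $G_1$. This contradicts the total variation bound. Therefore $\mathrm{Err}_\epsilon(f,d)\ge M/8$, and Lemma 1 completes the proof. $\square$

**Proof of Corollary 2.** For fixed $\kappa$, there is a graph on $n'$ nodes with $(n')^{2-o(1)}$ copies of $K_\kappa$ in which each edge lies in at most one copy [23]. Take $n'=\lfloor n/\ell\rfloor$, where $\ell=n^{o(1)}$ is as above, and replace each node by $\ell$ copies. This gives $n^{2-o(1)}$ edge-disjoint complete $\kappa$-partite slots, and every $\kappa$-clique lies in one slot.

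Add to each gadget one node from each of the $\kappa-3$ further classes. Join these nodes to each other, to $v$ and $v'$, and to the whole third class. The $\kappa$-cliques of the gadget correspond to the indices with $x_j=y_j$, and all contain $vv'$. The added edges are fixed, so the rest of the proof is unchanged. $\square$

### A.5 Proof of Theorem 3

The plan is to refine the partition until almost every factor is dominated by a multiple of a product distribution. For such factors, a difference of even order cannot be very negative. The differences sum to zero, so their absolute values have a small sum.

**Preliminaries.** In this section, constants depend only on $\Lambda$, and $C_\Lambda$ is sufficiently large. Put
$$u=w^{12},\qquad m=w^{16},\qquad p=w^{10}.$$

Expectations and densities refer to the uniform measure unless stated otherwise. The *mass* of a function is its mean. For a set $S$ of coordinates, write $q(x_S)=\mathbb E[q(x)\mid x_S]$. If $q$ is $\Lambda$-smooth, then
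$$1/\Lambda\le q(x_{S\cup\{j\}})/q(x_S)\le\Lambda.\tag{5}$$

We first reduce to $c=0$. Choose disjoint random sets $J_0$ and $J$ of sizes $c$ and $k$. Then $\nabla^kP_c$ is the mean of an alternating sum over $I\subseteq J$, in which the term for $I$ has $J_0\cup I$ planted. Fixing $J_0$ and the common values on it leaves a $\Lambda$-smooth partition on the other coordinates.

It therefore suffices to treat $c=0$ with any number $s\ge w^{33}/2$ of coordinates. In this case $\nabla^kP_0(\pi)=\mathcal D(q_\pi,r_\pi)$, where
$$\mathcal D(q,r)=\operatorname*{avg}_{|J|=k}\ \mathbb E\Big[q(x)r(y)\prod_{j\in J}\big(L\mathbf 1[x_j=y_j]-1\big)\Big].$$
We use the same notation for functions of $u$ coordinates.

A density $q$ on $[L]^u$ is *flat* if $q=q'+q''$ with
$$q',q''\ge0,\qquad \mathbb E q''\le e^{-w},\qquad q'\le e^p\nu,$$
where $\nu=\prod_j\nu_j$ is a product of densities $\nu_j\le\Lambda$. A positive function is flat if its normalization is flat.

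**Step 1: Removing correlations.** Draw distinct coordinates $i_1,\dots,i_m,j_1,\dots,j_u$ uniformly. Let $S_t=\{i_1,\dots,i_t\}$ and $U=\{j_1,\dots,j_u\}$. For a $\Lambda$-smooth $q$ and a point $x$, put $F(S)=\log q(x_S)$. For $0\le t<m$, define
$$Y_t(x)=F(S_t\cup U)-F(S_t)-\sum_{a=1}^u\big(F(S_t\cup\{j_a\})-F(S_t)\big).$$

**Lemma 5.** *For every fixed $x$, we have $\min_tY_t(x)\le p/2$ with probability at least $1-e^{-2w}$.*

*Proof.* Draw the coordinates independently instead. They are distinct with probability at least $1/2$, so conditioning on this event at most doubles the failure probability.

Let $g(S)$ be the average of $F(S\cup\{j\})-F(S)$ over all coordinates $j$. Let $\bar F(t)$ be the mean of $F$ on a set formed by $t$ independent draws. By (5), one draw affects $F$ by $O(1)$. Except with probability $O(m)e^{-\Omega(w^2)}$, each of the following holds with additive error at most $w^9$:

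- $\sum_a(F(S_t\cup\{j_a\})-F(S_t))\approx u\,g(S_t)$ for all $t<m$, by Hoeffding's inequality.
- $\sum_{t<m}g(S_t)\approx F(S_m)-F(\emptyset)$, by Azuma's inequality.
- $F(S_t)\approx\bar F(t)$ and $F(S_t\cup U)\approx\bar F(t+u)$ for all $t\le m$, by McDiarmid's inequality.

On this event,
$$\frac1m\sum_{t<m}Y_t=\frac1m\sum_{t<m}\big(\bar F(t+u)-\bar F(t)\big)-\frac um\big(\bar F(m)-\bar F(0)\big)+O(w^9).$$
The sum on the right telescopes to $\sum_{i<u}(\bar F(m+i)-\bar F(i))$. Since $\bar F$ has bounded increments, this equals $u(\bar F(m)-\bar F(0))+O(u^2)$. The average of the $Y_t$ is therefore $O(u^2/m+w^9)=O(w^9)$, which is at most $p/2$. $\square$

**Step 2: Splitting into flat pieces.**

**Lemma 6.** *For each choice of the coordinates, $q(x_U)$ can be written as a sum of $\Lambda^5$-smooth functions of $x_U$, called pieces. On average over the choice, the pieces that are not flat have total mass at most $2e^{-w}\,\mathbb Eq$.*

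*Proof.* Let $\rho_t(x)=e^{-Y_t(x)}/\sum_{t'}e^{-Y_{t'}(x)}$. For $t<m$ and $a\in[L]^{S_t}$, define the piece
$$q_{t,a}(x_U)=\mathbb E\big[q(x)\,\rho_t(x)\,\mathbf 1[x_{S_t}=a]\ \big|\ x_U\big].$$
The pieces sum to $q(x_U)$. Changing one coordinate in $U$ changes each $Y_t$ by at most $2\log\Lambda$, and hence each $\rho_t$ by a factor of at most $\Lambda^4$. So the pieces are $\Lambda^5$-smooth.

Call $x$ *good* if $\min_tY_t(x)\le p/2$. Split $q_{t,a}=q'_{t,a}+q''_{t,a}$ into the contributions of the good points and the remaining points.

For good $x$ we have $\rho_t(x)\le e^{p/2}e^{-Y_t(x)}$, and $Y_t$ depends only on $x_{S_t\cup U}$. Substituting the definition of $Y_t$ gives
$$q'_{t,a}(x_U)\le e^{p/2}\,W_{t,a}\prod_{j\in U}\nu_j(x_j),\qquad W_{t,a}=L^{-t}q(a),\quad\nu_j(x_j)=\frac{q(a,x_j)}{q(a)}.$$
Each $\nu_j$ is a density bounded by $\Lambda$, and $\sum_{t,a}W_{t,a}=m\,\mathbb Eq$.

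A piece is therefore flat unless its mass is less than $e^{-p/2}W_{t,a}$ or less than $e^w\,\mathbb Eq''_{t,a}$. Pieces of the first kind have total mass at most $me^{-p/2}\mathbb Eq\le e^{-w}\mathbb Eq$. By Lemma 5, pieces of the second kind have expected total mass at most $e^{w}e^{-2w}\mathbb Eq$. $\square$

**Step 3: A one-sided bound for flat pieces.**

**Lemma 7.** *Let $U'\subseteq[u]$ omit at most $k$ elements, and let $0\le i\le k$. All averages below are over the sets $I\subseteq U'$ of size $i$.*

*(a) Let $q$ be a flat density with product density $\nu$. Suppose that $|H_I(x_I)|\le B$, and that each $H_I$ has mean zero under $\nu_j$ in each coordinate $j\in I$ when the others are fixed. Then*
$$\mathbb E_{x\sim q}\big|\operatorname{avg}_IH_I(x_I)\big|\le4B(2k/w)^i.$$

*(b) If $|z_j|\le\Lambda$ and $\sum_{j\in[u]}z_j=0$, then $\big|\operatorname{avg}_I\prod_{j\in I}z_j\big|\le5(2k/w)^i$.*

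*Proof.* There are at least $(u/2k)^i$ sets $I$.

(a) For martingale differences $d_j$ and $p\ge2$, Rio's inequality [22] states that $\|\sum_jd_j\|_p^2\le(p-1)\sum_j\|d_j\|_p^2$. Under $\nu$, the sums $d_j=\sum_{I:\max I=j}H_I$ are martingale differences. Given $x_j$, each $d_j$ is a sum of the same kind with $i-1$ in place of $i$. Induction on $i$ gives
$$\Big\|\sum_IH_I\Big\|_{L^p(\nu)}\le B(pu)^{i/2}.$$
So $H=\operatorname{avg}_IH_I$ satisfies $\|H\|_{L^p(\nu)}\le B(2k/w)^i$.

By Hölder's inequality, $\mathbb E[q'|H|]\le(\mathbb E[q'|H|^p])^{1/p}\le e\|H\|_{L^p(\nu)}$. Also $\mathbb E[q''|H|]\le Be^{-w}\le Bw^{-k}$. Adding the two bounds proves (a).

(b) Let $A=\Lambda\sqrt u$. Then $|\sum_{U'}z_j|\le\Lambda k\le A$ and $\sum_{U'}z_j^2\le A^2$. For complex $\zeta$ with $|\zeta|=1/A$,
$$\Big|\prod_{j\in U'}(1+\zeta z_j)\Big|^2\le\exp\Big(2\operatorname{Re}\zeta\sum_{U'}z_j+|\zeta|^2\sum_{U'}z_j^2\Big)\le e^3.$$
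By Cauchy's estimate, the coefficient of $\zeta^i$ has absolute value at most $5A^i$. Divide by the number of sets and use $\sqrt u\ge\Lambda w$. $\square$

**Lemma 8.** *Let $q,r$ be $\Lambda^5$-smooth densities on $[L]^u$. Then $|\mathcal D(q,r)|\le(2\Lambda^5)^k$. If both are flat, then $\mathcal D(q,r)\ge-2^{-k}w^{-k/4}$.*

*Proof.* The marginals of $q$ and $r$ on a set $I$ are at most $\Lambda^{5|I|}$. Expanding the product in $\mathcal D$ gives $2^k$ terms of the form $\pm\mathbb E[q(x_I)r(x_I)]$. This proves the first claim.

Now let $\nu,\nu'$ be the product densities for $q,r$. Let $\theta_j=\mathbb E[\nu_j\nu'_j]-1$, which lies in $[-1,\Lambda-1]$, and let $\theta$ be the average of the $\theta_j$. Decompose
$$L\mathbf 1[x_j=y_j]-1=\theta+z_j+\varphi_j(x_j)+\psi_j(x_j,y_j),$$
where
$$z_j=\theta_j-\theta,\qquad\varphi_j(a)=\nu'_j(a)-1-\theta_j,\qquad\psi_j(a,a')=L\mathbf 1[a=a']-\nu'_j(a).$$

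The function $\varphi_j$ is bounded by $\Lambda$ and has mean zero under $\nu_j$. For each $a$, the function $\psi_j(a,\cdot)$ has mean zero under $\nu'_j$. The uniform average of $|\psi_j|$ over either argument is at most $1+\Lambda$.

With $x\sim q$ and $y\sim r$ independent, we obtain
$$\mathcal D(q,r)=\sum_{i=0}^k\binom ki\theta^{k-i}R_i,\qquad R_i=\operatorname*{avg}_{|I|=i}\ \mathbb E_{x,y}\prod_{j\in I}(z_j+\varphi_j+\psi_j).\tag{6}$$
Here $R_0=1$. We claim that $|R_i|\le\eta^i$ for $i\ge1$, where $\eta=O(\sqrt{k/w})$.

Expand $R_i$ into $3^i$ terms. Each is an average of $\prod_{j\in I_0}z_j\cdot X(I_1,I_2)$ over disjoint sets $I_0,I_1,I_2$ of fixed sizes $i_0+i_1+i_2=i$, where
$$X(I_1,I_2)=\mathbb E_{x,y}\Big[\prod_{j\in I_1}\varphi_j(x_j)\prod_{j\in I_2}\psi_j(x_j,y_j)\Big].$$
Let $B=(2\Lambda^6)^{i_1+i_2}$. We bound the average of $|X|$ in two ways.

- Fix $I_1$ and integrate out $x$. By the marginal bound for $q$, what remains is a function of $y_{I_2}$ bounded by $B$. It has mean zero in each coordinate under $\nu'$. Multiply it by the sign of $X(I_1,I_2)$ and apply Lemma 7(a) to $r$. This gives $\operatorname{avg}_{I_2}|X|\le4B(2k/w)^{i_2}$.
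- Fix $I_2$ and integrate out $y$. What remains is $\prod_{j\in I_1}\varphi_j(x_j)$ times a function of $x_{I_2}$ that does not depend on $I_1$ and is bounded by $(2\Lambda^6)^{i_2}$. Apply Lemma 7(a) to $q$ with $H_{I_1}=\operatorname{sign}(X(I_1,I_2))\prod_{j\in I_1}\varphi_j$. This gives $\operatorname{avg}_{I_1}|X|\le4B(2k/w)^{i_1}$.

Taking the geometric mean yields $\operatorname{avg}_{I_1,I_2}|X|\le4B(2k/w)^{(i_1+i_2)/2}$. For fixed $I_1$ and $I_2$, Lemma 7(b) bounds the average over $I_0$ by $5(2k/w)^{i_0}$. Hence
$$|R_i|\le20\,(6\Lambda^6)^i(2k/w)^{i/2},$$
which proves the claim.

Suppose first that $|\theta|\ge2k\eta$. The terms of (6) with $i\ge1$ then have total absolute value at most $(e^{1/2}-1)|\theta|^k$. Since $k$ is even, $\mathcal D(q,r)\ge0$.

Otherwise $|\mathcal D(q,r)|\le(3k\eta)^k$. This is at most $2^{-k}w^{-k/4}$ because $w\ge C_\Lambda k^6$. $\square$

**Step 4: Summing over the partition.** Fix the coordinates of Step 1, and split every $q_\pi$ and $r_\pi$ by Lemma 6. Consider all pairs $(\tilde q,\tilde r)$ of pieces that come from the same $\pi$. They satisfy $\sum\tilde q(x_U)\tilde r(y_U)=1$ identically.

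Consequently, the weights $\mathbb E\tilde q\cdot\mathbb E\tilde r$ sum to $1$. Moreover, $\sum\mathcal D(\tilde q,\tilde r)=0$, because each factor $L\mathbf 1[x_j=y_j]-1$ has uniform mean zero. So the sum of the $|\mathcal D(\tilde q,\tilde r)|$ is twice the sum of their negative parts.

Let $\xi$ be the total weight of the pairs in which some piece is not flat. Lemma 8 gives
$$\sum|\mathcal D(\tilde q,\tilde r)|\le2\cdot2^{-k}w^{-k/4}+2(2\Lambda^5)^k\xi.$$
By Lemma 6, the mean of $\xi$ over the choice of coordinates is at most $4e^{-w}$.

A uniform $k$-subset of the random set $U$ is a uniform $k$-subset of all coordinates. Thus $\mathcal D(q_\pi,r_\pi)$ is the mean, over that choice, of the sum of $\mathcal D(\tilde q,\tilde r)$ over the pairs from $\pi$. We conclude that
$$\sum_\pi|\mathcal D(q_\pi,r_\pi)|\le\tfrac12w^{-k/4}+8(2\Lambda^5)^ke^{-w}\le w^{-k/4}.\qquad\square$$

### A.6 Proof of Theorem 4

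**The gadget.** For $z\in\{0,1\}^k$, define a bipartite graph $B_z$ on nodes $x_{i,b}$ and $y_{i,b}$, where $i\in[k]$ and $b\in\{0,1\}$. Join $x_{i,b}$ to $y_{i,b\oplus z_i}$. For $i<k$, join $y_{i,b}$ to $x_{i+1,b}$. Attach one extra leaf to $x_{1,0}$ and one to $y_{k,0}$.

If $z$ has even parity, $B_z$ consists of two paths on $2k+2$ and $2k$ nodes. Otherwise it consists of two paths on $2k+1$ nodes each. Its matching number is $2k+1$ in the first case and $2k$ in the second.

The gadget is $B_z$ together with one node joined to all of $B_z$. It fits in a slot with $\ell=2k+1$. A matching of $B_z$ gives edge-disjoint triangles, and a vertex cover of $B_z$ gives a set of edges meeting all triangles. Since $f_{\rm pack}\le f^1_{\rm LP}\le f_{\rm del}$, König's theorem shows that all three equal the matching number of $B_z$.

Fill the $M$ slots of Lemma 1 independently, either all with uniform even $z$ or all with uniform odd $z$. The three statistics are additive over slots, so their values in the two cases differ by exactly $M$.

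**The transcripts are close.** Fix all slots but one. The bit $z_i$ affects four edges, and different bits affect disjoint sets of users. By (1), we can write $P_z(\pi)=\prod_iq_i(\pi,z_i)$. Let $\bar P$ be the average of $P_z$ over all $z$. Wherever $\bar P(\pi)>0$,
$$P_z(\pi)=\bar P(\pi)\prod_i\big(1+(-1)^{z_i}\theta_i(\pi)\big),\qquad\theta_i(\pi)=\frac{q_i(\pi,0)-q_i(\pi,1)}{q_i(\pi,0)+q_i(\pi,1)}.$$
The averages over even and odd $z$ are $\bar P\,(1\pm\prod_i\theta_i)$. Their total variation distance is $\mathbb E_{\bar P}|\prod_i\theta_i|$.

By group privacy, flipping $z_i$ satisfies $(4\epsilon,\delta')$-DP with $\delta'=4e^{4\epsilon}\delta$. Let $S$ be the set of transcripts with $q_i(\pi,0)>2e^{4\epsilon}q_i(\pi,1)$. If $z_i=0$, then $P_z(S)\le\frac12P_z(S)+\delta'$, so $P_z(S)\le2\delta'$. Setting $z_i=1$ can only lower this probability. The same argument applies with $0$ and $1$ exchanged.

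Outside a set of $\bar P$-probability at most $4k\delta'$, we therefore have, for all $i$,
$$|\theta_i|\le\theta_*=\frac{2e^{4\epsilon}-1}{2e^{4\epsilon}+1}<1.$$
Switching the slots one at a time bounds the distance between the two transcript distributions by $n^2(\theta_*^k+4k\delta')$. This is at most $1/16$ for a suitable $k=O(\log n)$, since $\delta\le n^{-3}$ and $n\ge C_\epsilon\log n$.

As in Appendix A.4, the error is then $\Omega(M)=\Omega(\min\{nd,\mathrm{RS}(n)\}/\log^3n)$. $\square$
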